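# Loss of Uniform Stability in a Taylor–Hood Shifted Boundary Discretisation of the Stokes Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability proofs for the Shifted Boundary Method (SBM) applied to Stokes flow require the shift to be small compared with the mesh size $h$. On a uniform Cartesian grid the two are comparable, and we ask whether refinement nevertheless leads to a stable system. For $\mathbb Q_2/\mathbb Q_1$ elements in the regular-gradient formulation of Wichrowski and Ajith, with exact integration, it does not. For every $C^2$ obstacle in two or three dimensions and every Nitsche penalty $\alpha/h$ with fixed $\alpha>4/5$, the $J$-th smallest singular value of the system in its natural norm is at most $C(Jh)^{1/4}$ on all fine grids. For $\alpha\ge4$ the cause is a boundary mode of the diagonal staircase. In that range, even if the velocity block is uniformly invertible and solved exactly, GMRES with the block-triangular mass-matrix preconditioner needs at least $c\log(1/h)$ iterations to halve the residual for some right-hand sides.

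## 1. Introduction

An attractive way to compute flow past an obstacle is to discard the grid cells that it touches and to solve on those that remain. The Shifted Boundary Method [1, 4] recovers the lost accuracy by extrapolating the discrete solution from the resulting surrogate boundary to the true one. For the Stokes equations the extrapolation also enters the incompressibility constraint, so the discrete divergence is no longer the transpose of the discrete gradient. Systems of this kind require more than the usual Brezzi conditions [10, 11].

The available theory treats this mismatch as a perturbation. The Stokes analyses of Atallah, Canuto and Scovazzi [2, 3], and those of the related boundary correction methods [5, 6], assume that the distance between the two boundaries is small relative to $h$. Wichrowski and Ajith [7] assume a distance $O(h^{1+\zeta})$, together with well-posedness of the element pair, and prove that block-preconditioned GMRES converges at a mesh-independent rate.

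On uniform grids, however, the distance is of order $h$. There the experiments of [7] show a contrast between pressure spaces. With biquadratic velocities, iteration counts settle for piecewise constant pressures. For Taylor–Hood elements with the regular gradient, they rise from 14 to 24 around one circle and fluctuate between 30 and 113 around three. Elevated counts are attributed in [7] to insufficient resolution of the geometry. This raises the question of whether the Taylor–Hood system ever reaches a resolved regime in which it is uniformly stable.

We show that it does not, for any $C^2$ obstacle and any fixed penalty $\alpha>4/5$. The stability constant is $O(h^{1/4})$, and the number of singular values below any fixed threshold grows at least like $1/h$ (Theorem 1). For $\alpha\ge4$ we also bound the worst-case GMRES iteration count from below. The bound diverges whenever the velocity block is uniformly invertible (Theorem 2). Both results concern the $\mathbb Q_2/\mathbb Q_1$ pair with the regular gradient, exact integration and no added stabilisation.

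The closest negative results known to us are those of Ciallella [8, 9], who finds growing modes of shifted discontinuous Galerkin schemes for hyperbolic equations, in [9] on Cartesian staircases. Here the problem is stationary and elliptic, and the failure is proved for every smooth obstacle. Reducing stability to half-plane modes is a classical idea [12], as is cutting off solutions of a limit problem to obtain approximate null vectors [13]. The main new step is to prove that the staircase carries such a mode for every $\alpha\ge4$.

Section 2 fixes the discretisation and derives the two theorems from the existence of the mode. Section 3 constructs the mode, and Section 4 concludes.

## 2. Method formulation

### 2.1. SBM for the Stokes equations

Let $D\subset\mathbb R^d$, $d\in\{2,3\}$, be a box, and let $O\Subset D$ be a non-empty open set with $C^2$ boundary $\Gamma$. The fluid occupies $\Omega=D\setminus\overline O$. We tile $D$ by squares or cubes of side $h$, with a vertex at the origin. The cells contained in $\overline\Omega$ form the surrogate domain $\Omega'$. Its embedded boundary $\Gamma'=\partial\Omega'\setminus\partial D$ has outward normal $\mathbf n'$. We take $h$ small enough that each $\mathbf x\in\Gamma'$ has a unique closest point $\mathbf x+\mathbf d(\mathbf x)$ on $\Gamma$.

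Let $V_h$ and $Q_h$ be the continuous $[\mathbb Q_2]^d$ and $\mathbb Q_1$ spaces on $\Omega'$. Each wall of $D$ carries a strongly imposed Dirichlet condition or the natural condition, and at least one is natural. On a face of $\Gamma'$, using the polynomial of the adjacent cell, put
$$\mathbf u^F(\mathbf x)=\mathbf u(\mathbf x+\mathbf d),\qquad \mathbf v^T=\mathbf v+(\nabla\mathbf v)\mathbf d .$$
Write $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ products on $\Omega'$ and $\Gamma'$. The regular-gradient formulation of [7] is
$$\mathcal B([\mathbf u,p];[\mathbf v,q])=a(\mathbf u,\mathbf v)+b_1(\mathbf v,p)+b_2(\mathbf u,q),$$
where
$$
\begin{aligned}
a(\mathbf u,\mathbf v)&=(\nabla\mathbf u,\nabla\mathbf v)-\langle\partial_{n'}\mathbf u,\mathbf v\rangle-\langle\mathbf u^F,\partial_{n'}\mathbf v\rangle+\alpha h^{-1}\langle\mathbf u^F,\mathbf v^T\rangle,\\
b_1(\mathbf v,p)&=-(p,\nabla\cdot\mathbf v)+\langle p,\mathbf v\cdot\mathbf n'\rangle,\\
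b_2(\mathbf u,q)&=-(q,\nabla\cdot\mathbf u)+\langle q,\mathbf u^F\cdot\mathbf n'\rangle .
\end{aligned}\tag{1}
$$
We use the norm
$$\|[\mathbf u,p]\|^2=\|\nabla\mathbf u\|_{\Omega'}^2+h^{-1}\|\mathbf u\|_{\Gamma'}^2+\|p\|_{\Omega'}^2 ,\tag{2}$$
and write $\|\cdot\|_\omega$ for its restriction to a union of cells $\omega$. Constants $c,C>0$ may depend on $\Omega$ and $\alpha$, but not on $h$.

Since $|\mathbf d|\le Ch$, norm equivalence on a reference cell shows that the forms (1) are uniformly bounded. Let $\gamma_1\le\gamma_2\le\cdots$ be the singular values of $\mathcal B$ in the norm (2):
$$\gamma_J=\min_{\dim E=J}\ \max_{\xi\in E}\ \max_{\eta}\ \frac{\mathcal B(\xi;\eta)}{\|\xi\|\,\|\eta\|}.\tag{3}$$
Uniform stability means that the inf-sup constant $\gamma_1$ stays away from zero as $h\to0$.

### 2.2. Block preconditioner

With $M$ the pressure mass matrix, the system matrix and the preconditioner of [7] are
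$$\mathcal A=\begin{bmatrix}A&B_1^T\\B_2&0\end{bmatrix},\qquad \mathcal P=\begin{bmatrix}A&B_1^T\\0&-M\end{bmatrix}.$$
If $A$ is invertible, then
$$\mathcal A\mathcal P^{-1}\begin{bmatrix}0\\Mg\end{bmatrix}=\begin{bmatrix}0\\MSg\end{bmatrix},\qquad S:=M^{-1}B_2A^{-1}B_1^T .\tag{4}$$
Eigenvectors of $S$ with eigenvalue $z$ correspond to null vectors of the form
$$\mathcal B^z([\mathbf u,p];[\mathbf v,q])=\mathcal B([\mathbf u,p];[\mathbf v,q])+z(p,q).$$

### 2.3. Normal-mode analysis of the discrete system

Consider the unit grid and the half-space $\{\psi>-s\}$, where $0<s<1$ and $\psi=x+y$ or $\psi=y$. The surrogate domain consists of the cells on which $\psi\ge0$. Its boundary is a diagonal staircase in the first case and flat in the second. We denote the corresponding forms by $\mathcal B_s^z$. They are also defined for $s=0$ and $s=1$, on the same surrogate domain.

**Lemma 1 (boundary modes).**

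(a) *Let $\alpha\ge4$ and $\psi=x+y$. There are $z_0\in(0,1]$ and $s_0>0$ with the following property. For each $z\in[-z_0,z_0]$ there exist $s\in[s_0,1-s_0]$ and a finite element pair $\xi$ such that*
$$\mathcal B_s^z(\xi;\eta)=0\quad\text{for all compactly supported }\eta .$$
*On each cell with a boundary face, the largest modulus of a nodal value of $\xi$ is one. All nodal values are bounded by $Ce^{-c\psi}$, uniformly in $z$.*

(b) *Let $4/5<\alpha<4$ and $\psi=y$. For $z=0$ and $s=1/\alpha-1/4\in(0,1)$, such a pair exists for the transposed form.*

*Proof.* It suffices to treat $d=2$. For $d=3$, extend the mode constantly in the third variable, with zero third component, and integrate the test function in that variable.

Part (a) is proved in Section 3. For (b), let $\varphi(y)=(1-y)(1-3y)$ on $[0,1]$, let $\varphi=0$ for $y>1$, and take $\xi=[\mathbf v,0]$ with $\mathbf v=(\varphi,0)$. This field is solenoidal and tangential, so $b_1(\mathbf v,\cdot)=0$. Integration by parts gives
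$$a(\mathbf u,\mathbf v)=-\int_{0<y<1}\varphi\,\partial_y^2u_1+\big(\alpha(1+4s)-4\big)\int_{y=0}u_1^F .$$
The first term vanishes because $\varphi$ has mean zero and $\partial_y^2u_1$ is independent of $y$. The second vanishes by the choice of $s$. ∎

**Remark 1 (origin of the staircase mode).** The following observation motivates the construction. The cell $[0,1]^2$ has two boundary faces and supports the pressure basis function $q_0=(1-x)(1-y)$. The velocity $\mathbf w=(x+y+s)\,q_0\,(1,1)$ is supported in the same cell and satisfies $\mathbf w^F=0$. Moreover, $\mathbf w/4$ balances $\nabla q_0$ in the component of the momentum equation normal to the true boundary. One finds
$$b_1(\mathbf w,q_0)=-\frac{7+12s}{36},\qquad b_2(\mathbf w,q_0)=\frac{12s-1}{36}.$$
For $s>1/12$ the two divergence forms have opposite signs on this pair. This suggests that an eigenvalue of the Schur complement passes through zero as $s$ increases.

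A mode occurs only at particular offsets $s$. The next lemma shows that a closed boundary realises these offsets many times on every fine grid.

**Lemma 2 (localisation).** *Let $\alpha\ge4$. There is $\delta_0>0$ such that the following holds whenever $J\ge1$ and $\delta:=(Jh)^{1/4}\le\delta_0$. For any $z_1,\dots,z_J\in[-z_0,z_0]$ there are pairs $\xi_j\in V_h\times Q_h$ of norm one, supported in disjoint unions of cells $\omega_j$, with*
$$|\mathcal B^{z_j}(\xi_j;\eta)|\le C\delta\,\|\eta\|_{\omega_j}\qquad\forall\eta\in V_h\times Q_h.\tag{5}$$
*For $4/5<\alpha<4$ the same holds for the transposed form, with all $z_j=0$.*

*Proof.* We treat the first case; the second is identical. Let $s_j$ be the offset that Lemma 1 assigns to $z_j$.

*Step 1: choice of boundary points.* Let $\mathbf y_0$ maximise $\psi$ on $\Gamma$. The normal pointing into the fluid at $\mathbf y_0$ is $\boldsymbol\nu=\nabla\psi/|\nabla\psi|$. The function $g=\psi(\mathbf y_0)-\psi$ is non-negative and $C^2$ on the compact manifold $\Gamma$, so Taylor's formula gives
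$$|\nabla_\Gamma g|^2\le Cg .$$

Fix a path on $\Gamma$ from $\mathbf y_0$ to a point where $g>0$. Exactly one value of $g$ in $[2jh,(2j+1)h)$ corresponds to $\psi/h\equiv-s_j\pmod 1$. Let $\mathbf y_j$ be the first point of the path at which $g$ takes this value. It exists if $\delta_0$ is small. Up to that point $g\le3\delta^4$, so by continuity the normal at $\mathbf y_j$ lies within $C\delta^2$ of $\boldsymbol\nu$.

*Step 2: comparison with the half-space.* Rescale to the unit grid and multiply pressures by $h$. This multiplies $\mathcal B^z$ and the squared norm by the same factor. The curvature of $\Gamma$ is now $O(h)=O(\delta^4)$.

In the ball of radius $20/\delta$ about $\mathbf y_j$, the boundary is therefore a graph over the plane $\psi=\psi(\mathbf y_j)$, with height $O(\delta)$ and slope $O(\delta^2)$. The other points satisfy $|\psi(\mathbf y_i)-\psi(\mathbf y_j)|\ge1$, so they lie outside this ball. Let $\omega_j$ consist of the cells of $\Omega'$ within the concentric ball of radius $9/\delta$. These sets are disjoint.

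After a lattice translation the plane is $\psi=-s_j$. Since $s_j$ stays away from $0$ and $1$, the surrogate domains of $\Omega$ and of the half-space coincide near $\omega_j$. Their distance vectors differ by $O(\delta)$. Hence the nodal matrix entries of $\mathcal B^{z_j}$ differ there by $O(\delta)$ from the entries $m_{ik}$ of $\mathcal B^{z_j}_{s_j}$.

*Step 3: cut-off.* Let $\xi$ be the mode of Lemma 1. Let $\chi$ be a $\delta$-Lipschitz function with values in $[0,1]$, equal to one within distance $1/\delta$ of $\mathbf y_j$ and to zero beyond $2/\delta$. Products with $\chi$ are taken node by node. The normalisation of $\xi$ gives
$$\|\chi\xi\|\ge c\,\delta^{-(d-1)/2}.$$
Because $\mathcal B^{z_j}_{s_j}(\xi;\chi\eta)=0$, we have
$$\mathcal B^{z_j}_{s_j}(\chi\xi;\eta)=\sum_{i,k}m_{ik}(\chi_k-\chi_i)\,\xi_k\eta_i .$$
Together with Step 2, this yields $|\mathcal B^{z_j}(\chi\xi;\eta)|\le C\delta\sum|\xi_k||\eta_i|$. The sum runs over pairs of nodes sharing a cell that meets the support of $\chi$.

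Group these nodes into layers $n\le\psi<n+1$. On layer $n$, the $\ell^2$ norm of $\xi$ is at most $Ce^{-cn}\delta^{-(d-1)/2}$. That of $\eta$ is at most $C(1+n)^{1/2}\|\eta\|_{\omega_j}$. For the velocity, this follows by summing differences down each column of cells in the $y$-direction to $\Gamma'$; these columns lie in $\omega_j$. Summing over $n$ and normalising $\chi\xi$ proves (5). ∎

**Theorem 1 (loss of uniform stability).** *Let $\alpha>4/5$, and consider the $\mathbb Q_2/\mathbb Q_1$ discretisation (1) around any $C^2$ obstacle. There are $C,h_0>0$ such that*
$$\gamma_J\le C(Jh)^{1/4}\qquad\text{for all }h\le h_0,\quad 1\le J\le\dim(V_h\times Q_h).$$
*In particular, the inf-sup constant is at most $Ch^{1/4}$.*

*Proof.* If $(Jh)^{1/4}>\delta_0$, the bound follows from the boundedness of $\mathcal B$. Otherwise apply Lemma 2 with all $z_j=0$. The $\xi_j$ are orthonormal and the $\omega_j$ are disjoint. By (5) and the Cauchy–Schwarz inequality, $|\mathcal B(\xi;\eta)|\le C\delta\|\xi\|\|\eta\|$ for every $\xi$ in their span. Now use (3). For $\alpha<4$, note that transposition preserves singular values. ∎

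Since $\gamma_J\to0$ for each fixed $J$, no correction of bounded rank can restore uniform stability. We next turn to the solver.

**Theorem 2 (stagnation of GMRES).** *In the setting of Theorem 1, let $\alpha\ge4$. Suppose that $A$ is invertible, and put $K=\max\{1,\|A^{-1}\|_{V_h'\to V_h}\}$. There is a constant $C_*>1$, depending only on $\Omega$ and $\alpha$, with the following property. If $m\ge1$ and*
$$m+1\le\frac{\log(1/h)}{4\log(C_*K)},\tag{6}$$
*then for some non-zero right-hand side $[0,Mg]$, GMRES applied to $\mathcal A\mathcal P^{-1}$ with zero initial guess satisfies*
$$\|r_m\|_{M^{-1}}\ge\tfrac12\|r_0\|_{M^{-1}} .$$

*Proof.* By (4), all residuals have zero velocity component. We must find $g\ne0$ such that $\|\phi(S)g\|\ge\frac12\|g\|$ in $L^2(\Omega')$ for every polynomial $\phi$ of degree at most $m$ with $\phi(0)=1$.

*Step 1: approximate eigenvectors.* Put $z_j=jz_*/m$ for $j=0,\dots,m$, where $z_*$ denotes the constant $z_0$ of Lemma 1. Set $\delta=((m+1)h)^{1/4}$. For $C_*$ large, (6) makes $K\delta$ as small as we wish, so Lemma 2 provides pairs $\xi_j=[\mathbf u_j,p_j]$. The two components of (5) give
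$$\|\mathbf u_j+A^{-1}B_1^Tp_j\|\le CK\delta,\qquad \|(S-z_j)p_j\|\le CK\delta .$$
The first estimate and $\|\xi_j\|=1$ imply $\|p_j\|\ge c/K$. The normalised pressures $\hat p_j$ are thus orthonormal, and
$$\|(S-z_j)\hat p_j\|\le CK^2\delta,\qquad \|S\|\le CK .\tag{7}$$

*Step 2: the right-hand side.* Set
$$g=\hat p_0+m^{-1/2}\sum_{j\ge1}\hat p_j,\qquad g_\phi=\hat p_0+m^{-1/2}\sum_{j\ge1}\phi(z_j)\hat p_j,\qquad \mu=\max_j|\phi(z_j)| .$$
Then $\|g\|=\sqrt2$ and $\|g_\phi\|\ge\max\{1,\mu/\sqrt m\}$.

By Lagrange interpolation at the $z_j$, the moduli of the coefficients of $\phi$ sum to at most $(4e/z_*)^m\mu$. By (7),
$$\|(S^k-z_j^k)\hat p_j\|\le k(CK)^{k-1}\,CK^2\delta .$$
Absorbing powers of $m$ into an exponential, we obtain
$$\|\phi(S)g-g_\phi\|\le(C'K)^{m+1}h^{1/4}\,\mu/\sqrt m .$$
If $C_*\ge2C'$, then (6) bounds this by $\frac14\|g_\phi\|$. Hence $\|\phi(S)g\|\ge\frac34>\frac12\|g\|$. ∎

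**Remark 2 (relation to the field-of-values theory).** The coercivity assumed in [7] makes $K$ bounded. In that case Theorem 2 gives at least $c\log(1/h)$ iterations in the worst case. Since $M$ is uniformly well conditioned, the same holds in the Euclidean norm with a smaller fixed factor in place of $\frac12$. There is no conflict with the theorem of [7], which also assumes $|\mathbf d|=O(h^{1+\zeta})$. The proof of Lemma 2 shows that $\max|\mathbf d|\ge ch$ on every fine uniform grid.

## 3. Details of the staircase computation

We now prove Lemma 1(a). Symmetry reduces the problem to a single row of cells, and eliminating the interior cells leaves ten unknowns. We show that the determinant of this system has opposite signs at $s=0$ and $s=1$.

### 3.1. Symmetry reduction

We seek a pair that changes sign under translation by $(1,-1)$ and satisfies
$$u_2(x,y)=u_1(y,x),\qquad p(x,y)=p(y,x).$$
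The form is invariant under this translation and this reflection. Summing the signed translates of a compactly supported test function, and averaging with the mirror image, shows that it suffices to test over one period with functions of the same class.

As a period we take the cells $K_n=[n,n+1]\times[0,1]$, $n\ge0$. Only $K_0$ has boundary faces. Put $U=u_1$ and $P=p/2$. Split $U=N+\Theta$ into its even and odd parts under $(x,y)\mapsto(y,x)$.

On $K_n$ we use local coordinates in $[0,1]^2$, and parity refers to their exchange. For even $n$, the functions $N$ and $P$ are even and $\Theta$ is odd. For odd $n$ the parities are reversed. By antiperiodicity, the even functions vanish at the local vertices $(1,0)$ and $(0,1)$.

We divide the form by four and denote the corresponding test functions by $V,Q$. For $z=0$, an interior cell contributes
$$\int_{K_n}\big(\tfrac12\nabla U\cdot\nabla V-PV_x-QU_x\big).\tag{8}$$

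### 3.2. Elimination of the interior cells

Describe an even function by its values at $(0,0)$, $(0,\frac12)$, $(\frac12,\frac12)$, $(\frac12,1)$, $(1,1)$. Describe an odd function by its values at $(0,\frac12)$, $(0,1)$, $(\frac12,1)$. The matrices of $90\int|\nabla U|^2$ on a cell are, respectively,
$$
\begin{bmatrix}56&-36&-32&20&-2\\-36&288&-192&-64&20\\-32&-192&512&-192&-32\\20&-64&-192&288&-36\\-2&20&-32&-36&56\end{bmatrix},\qquad
\begin{bmatrix}416&-56&-64\\-56&116&-56\\-64&-56&416\end{bmatrix}.
$$
The coefficients of $-36\int QU_x$ are as follows.

| $Q$ | even part of $U$ | odd part of $U$ |
|---|---|---|
| $(1-x)(1-y)$ | $(5,6,-8,-2,0)$ | $(14,1,2)$ |
| $xy$ | $(0,2,8,-6,-5)$ | $(2,1,14)$ |
| $y-x$ | $(-1,4,-16,4,-1)$ | $(12,0,-12)$ |

The cells $K_n$, $n\ge1$, are coupled to $K_0$ through the vector
$$w(U,P)=\big(N(1,\tfrac12),\ N(1,1),\ \Theta(1,0),\ \Theta(1,\tfrac12),\ 5P(1,1)\big).$$

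For prescribed $w$, the interior equations form a symmetric saddle-point problem on $\ell^2$. Its velocity block is coercive, because both element matrices are positive definite. The inf-sup condition also holds: each free pressure value belongs to a cell $K_n$ with odd $n\ge3$, whose central bubble couples to that pressure value alone. The interior operator is therefore boundedly invertible.

It remains so for small $z$. Being banded, it also remains so after conjugation with $e^{cn}$ for small $c$, as in [14]. Thus the interior solution depends continuously on $z$, and its nodal values on $K_n$ are bounded by $Ce^{-cn}|w|$.

For $z=0$, substituting this solution into (8) and summing over $n\ge1$ gives
$$\tfrac1{180}\,w(V,Q)^TZ\,w(U,P).\tag{9}$$
Here $Z$ is the symmetric $5\times5$ matrix defined by
$$w^TZw=\min_U\max_P\sum_{n\ge1}\int_{K_n}\big(90|\nabla U|^2-360\,PU_x\big),\tag{10}$$
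with the interface values fixed.

**Lemma 3 (interior response).** *Each entry of $Z$ differs by at most $2\cdot10^{-4}$ from the corresponding entry of*
$$
\bar Z=\begin{bmatrix}
409.3674&-66.5194&-0.0112&-0.4005&10.8818\\
-66.5194&153.2373&-0.0242&-0.8634&2.7374\\
-0.0112&-0.0242&53.8638&-46.4674&-1.8770\\
-0.4005&-0.8634&-46.4674&185.7252&-6.0421\\
10.8818&2.7374&-1.8770&-6.0421&-1.4876
\end{bmatrix}.
$$

*Proof.* Requiring $U=0$ for $x\ge9$ in (10) gives a matrix $Z^+\ge Z$. Requiring instead $P=0$ for $x\ge9$, and dropping the non-negative terms with $n\ge9$, gives a matrix $Z^-\le Z$.

Both are Schur complements of finite banded matrices, assembled on $K_1,\dots,K_8$ from the integer data above. Elimination shows that the diagonal entries of $Z^+-Z^-$ are below $10^{-4}$, and that $\frac12(Z^++Z^-)$ agrees with $\bar Z$ to within $1.5\cdot10^{-4}$ entrywise. Finally, $Z^-\le Z\le Z^+$ implies
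$$\big|Z_{ij}-\tfrac12(Z^++Z^-)_{ij}\big|\le\tfrac12\sqrt{(Z^+-Z^-)_{ii}\,(Z^+-Z^-)_{jj}} .\qquad∎$$

### 3.3. Assembly on the boundary cell

Put $\ell=x+y+s$, $q_0=(1-x)(1-y)$ and $q_1=xy$. On $K_0$, every pair in our class has a unique representation
$$
\begin{aligned}
P&=k_4q_1+k_5q_0,\\
N&=f_1(1-x-y)+f_2xy+f_3x^2y^2+\ell\,(k_1q_0+k_2q_1+\tfrac12P),\\
\Theta&=(x-y)(f_4+f_5xy+k_3\ell).
\end{aligned}
$$
On the face $x=0$ we have $\mathbf d=-\frac12(y+s)(1,1)$. With $\varpi=(s^2-y^2)/4$, this gives
$$N^F=(1+s)f_1+f_2\varpi+f_3\varpi^2,\qquad \Theta^F=-y(f_4+f_5\varpi),\qquad V^T=V-\tfrac12(y+s)(V_x+V_y).$$

Let $V$ be even or odd, and let $W\in\{N,\Theta\}$ have the same parity. The two boundary faces contribute equally, so the contribution of $K_0$ is
$$\int_{K_0}\big((W_x-P)V_x-QU_x\big)+\int_{x=0}\big((W_x-P)V+W^F(V_x+\alpha V^T)-QU^F\big)\,dy .\tag{11}$$
For $z=0$, the reduced system is the sum of (9) and (11).

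Write $\theta=x(1-x)+y(1-y)$. We use the velocity tests
$$
\begin{gathered}
V_1=q_0(1-3x)(1-3y),\qquad V_2=6q_0(12xy-1),\qquad V_3=6q_0(6xy-1),\\
V_4=(x-y)q_0,\qquad V_5=(x-y)\Big(xy-\frac{\ell}{4+3s}\Big),\\
V_6=(1-s)\theta+\frac{s}{300}\big(106(1-x-y)+217\theta+338xy-128xy(x+y)\big),\\
V_7=x^2y^2,\qquad V_8=(x-y)\ell,
\end{gathered}
$$
followed by the pressure tests $q_1$ and $q_0$.

These form a basis for every $s\in[0,1]$. Indeed, $V_1,\dots,V_4$ span the velocities vanishing on $x=1$, and the other four have independent interface vectors. Let $r_1,\dots,r_{10}$ be the resulting linear forms in $(f,k)$. Their determinant $\mathcal D(s,z)$ is continuous for $s\in[0,1]$ and small $z$.

Take $z=0$. For $s=0$, integration gives
$$
\begin{aligned}
r_1&=\alpha\big(-\tfrac16f_1+\tfrac1{15}f_2-\tfrac{27}{2240}f_3\big)-\tfrac1{15}f_2+\tfrac1{105}f_3,\\
r_2&=\alpha\big(-8f_1+\tfrac{13}{20}f_2-\tfrac{99}{1120}f_3\big)+15f_1-\tfrac{41}{40}f_2-\tfrac{65}{112}f_3-k_2,\\
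r_3&=\alpha\big(-\tfrac{13}2f_1+\tfrac12f_2-\tfrac{153}{2240}f_3\big)+9f_1-\tfrac{23}{40}f_2-\tfrac{19}{560}f_3-k_1,\\
r_4&=\alpha\big(\tfrac7{30}f_4-\tfrac9{280}f_5\big)-\tfrac14f_4+\tfrac7{144}f_5-\tfrac1{72}(k_4+k_5),\\
r_5&=\alpha\big(-\tfrac1{10}f_4+\tfrac1{56}f_5\big)+r_5' .
\end{aligned}
$$
For $s=1$ it gives
$$
\begin{aligned}
r_1&=\alpha\big(\tfrac23f_1+\tfrac{49}{240}f_2+\tfrac{391}{6720}f_3\big)-\tfrac1{15}f_2-\tfrac1{42}f_3,\\
r_2&=\alpha\big(-37f_1-\tfrac{257}{80}f_2-\tfrac{89}{140}f_3\big)+30f_1+\tfrac{109}{40}f_2-\tfrac{87}{560}f_3-k_2,\\
r_3&=\alpha\big(-28f_1-\tfrac{197}{80}f_2-\tfrac{1109}{2240}f_3\big)+18f_1+\tfrac{67}{40}f_2+\tfrac{27}{112}f_3-k_1,\\
r_4&=\alpha\big(\tfrac{53}{120}f_4+\tfrac{11}{224}f_5\big)-\tfrac14f_4-\tfrac1{72}f_5-\tfrac1{72}(k_4+k_5),\\
r_5&=\alpha\big(-\tfrac9{40}f_4-\tfrac{59}{3360}f_5\big)+r_5' .
\end{aligned}
$$

The forms $r_5',r_6,\dots,r_{10}$ do not involve $\alpha$. To see this, note that $V_7^T=V_8^T=0$, and that $V_6^T=0$ for $s=0$. For $s=1$,
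$$300\,V_6^T=64y^3-105y^2+48y-5,$$
which is orthogonal to $1$, $y^2$ and $y^4$ on $[0,1]$.

By Lemma 3, replacing $Z$ by $\bar Z$ changes each coefficient by less than $4\cdot10^{-5}$. Tables 1 and 2 list the coefficients with a total error below $10^{-4}$.

**Table 1.** Coefficients for $s=0$.

| | $f_1$ | $f_2$ | $f_3$ | $f_4$ | $f_5$ | $k_1$ | $k_2$ | $k_3$ | $k_4$ | $k_5$ |
|---|--:|--:|--:|--:|--:|--:|--:|--:|--:|--:|
| $r_5'$ | .0003 | −.0003 | −.0003 | .2236 | .0017 | 0 | −.0006 | .0058 | −.0117 | .0069 |
| $r_6$ | .6414 | .1919 | −.0489 | −.0003 | −.0001 | .2167 | .1250 | −.0004 | .2214 | −.0583 |
| $r_7$ | −1.1918 | 1.1084 | 1.0754 | −.0028 | −.0013 | −.0778 | 2.2005 | −.0042 | 1.0852 | −.0667 |
| $r_8$ | .0046 | −.0046 | −.0042 | 1.0301 | .6623 | 0 | −.0088 | 1.8257 | −.5157 | −.0833 |
| $r_9$ | .0228 | .0605 | −.0151 | −.3861 | −.1392 | .0694 | .0316 | −.5114 | −.1908 | .0347 |
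| $r_{10}$ | −.2500 | −.0625 | −.0299 | −.0833 | −.0264 | −.0139 | −.0972 | −.1667 | −.0486 | −.0069 |

**Table 2.** Coefficients for $s=1$.

| | $f_1$ | $f_2$ | $f_3$ | $f_4$ | $f_5$ | $k_1$ | $k_2$ | $k_3$ | $k_4$ | $k_5$ |
|---|--:|--:|--:|--:|--:|--:|--:|--:|--:|--:|
| $r_5'$ | .0004 | −.0004 | −.0003 | .2912 | .0754 | 0 | −.0011 | −.0236 | −.0115 | .0099 |
| $r_6$ | 1.2939 | .3237 | −.1335 | −.0001 | .0000 | .2081 | .1506 | −.0002 | .2530 | −.0983 |
| $r_7$ | −1.1918 | 1.1084 | 1.0754 | −.0028 | −.0013 | −.1611 | 3.3089 | −.0070 | 1.6394 | −.1083 |
| $r_8$ | .0077 | −.0077 | −.0070 | 1.3292 | 1.0809 | 0 | −.0224 | 5.0184 | −.9086 | −.1667 |
| $r_9$ | .0228 | .0605 | −.0151 | −.3861 | −.1392 | .1528 | .0921 | −.8974 | −.1606 | .0764 |
| $r_{10}$ | −.7500 | −.1875 | −.0507 | −.0833 | .0153 | .1528 | −.1806 | −.4167 | −.0903 | .0764 |

### 3.4. Sign of the determinant

**Lemma 4 (sign change).** *For every $\alpha\ge4$, $\ \mathcal D(0,0)<0<\mathcal D(1,0)$.*

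*Proof. Step 1: the equations without penalty.* Let $G_s$ be the matrix of $r_6,\dots,r_{10}$ with respect to $k$. With $\bar Z$ in place of $Z$, elimination gives
$$\det G_0\approx0.0087,\quad \|G_0^{-1}\|_\infty<55,\qquad \det G_1\approx-0.130,\quad \|G_1^{-1}\|_\infty<27 .$$
Returning to $Z$ changes $G_s$ by at most $2\cdot10^{-4}$ in this norm. A Neumann series shows that the signs persist:
$$\det G_0>0>\det G_1 .\tag{12}$$

Solving $r_6=\dots=r_{10}=0$ gives $k=X_sf$, where
$$
X_0\approx\begin{bmatrix}
-4.700&-.619&.557&.328&.155\\
.662&-.529&-.477&.127&-.059\\
-.760&-.008&.027&-.580&-.248\\
-1.165&-.003&.038&-.185&.207\\
-9.462&-.153&.354&.786&1.232
\end{bmatrix},
$$
$$
X_1\approx\begin{bmatrix}
-.306&-.193&.389&-.030&-.363\\
-.296&-.457&-.283&.245&.025\\
1.070&.191&-.067&-.407&-.283\\
2.525&.448&-.132&-.575&-.163\\
18.552&3.335&-1.308&-1.167&-1.150
\end{bmatrix}.
$$
Let $\kappa=55$ or $27$ be the bound on the inverse. Passing from $\bar Z$ to $Z$ changes each entry of a column $\mathbf x$ of $X_s$ by at most
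$$\frac{4\cdot10^{-5}\kappa\,(1+|\mathbf x|_1)}{1-2\cdot10^{-4}\kappa}.$$
Including rounding, the displayed entries are therefore correct to within $0.05$ in the first column and $0.01$ in the others.

*Step 2: the equations with penalty.* Put $t=1/\alpha\le\frac14$ and substitute $k=X_sf$ into $r_1,\dots,r_5$. Eliminate $f_1$ using $r_1=0$. The pivot is $-\alpha/6$ for $s=0$ and $2\alpha/3$ for $s=1$.

Next write $f_2=f_2'+\rho f_3$ and $f_4=f_4'+\rho'f_5$. Replace $r_3$ by $r_3-\lambda r_2$ and $r_5$ by $r_5+\lambda'r_4$, where
$$
(\rho,\rho',\lambda,\lambda')=
\begin{cases}
\big(\tfrac{183}{952},\ \tfrac{27}{196},\ \tfrac{14}{17},\ \tfrac37\big),&s=0,\\[2pt]
\big(-\tfrac{3873}{12124},\ -\tfrac{165}{1484},\ \tfrac{326}{433},\ \tfrac{27}{53}\big),&s=1.
\end{cases}
$$
These operations preserve the determinant, and they cancel exactly all off-diagonal terms proportional to $\alpha$. The remaining matrices, acting on $(f_2',f_3,f_4',f_5)$, are
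$$
R_0\approx\begin{bmatrix}
-2.55\alpha+8.439-5.735t&.025-.283t&-.127&.042\\
1.174-.757t&-.00189\alpha-.412-.037t&-.223&-.234\\
.0612-.059t&-.0044-.003t&.2333\alpha-.2583&-.0070\\
.0025-.003t&-.0002&.1170&.00408\alpha+.0348
\end{bmatrix},
$$
$$
R_1\approx\begin{bmatrix}
8.119\alpha-9.796+3.030t&-.708+.114t&-.245&.002\\
.838-.450t&-.00397\alpha-.124-.017t&.215&.359\\
.0371-.029t&.0337-.001t&.4417\alpha-.2258&.0295\\
.0025-.002t&.0011&.1805&.00746\alpha+.0546
\end{bmatrix}.
$$
The coefficients of $\alpha$ are roundings of rational numbers that do not depend on $Z$.

*Step 3: diagonal dominance.* Take the weights $\sigma=(0.05,\,1,\,0.03,\,0.13)$. For both displayed matrices and all $\alpha\ge4$, the four margins
$$|R_{ii}|\sigma_i-\sum_{j\ne i}|R_{ij}|\sigma_j$$
are at least
$$0.10,\qquad0.044,\qquad0.006,\qquad0.0025 .\tag{13}$$

We compare these with the errors. The equation $r_1=0$ gives $|f_1|\le0.4|f_2'|+0.012|f_3|$. By Step 1, the error in each $k_i$ is then at most
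$$0.03|f_2'|+0.014|f_3|+0.01|f_4'|+0.012|f_5| .$$
This is below $0.018$ when the four variables are bounded by their weights.

In the four rows, the moduli of the coefficients of $k$ sum to at most $1$, $1.83$, $1/36$ and $0.061$. The uncertainty in $r_5'$ adds at most $7\cdot10^{-4}$ to the last row. The weighted row errors are thus at most
$$0.018,\qquad0.033,\qquad0.0005,\qquad0.002,$$
each smaller than the corresponding margin in (13).

The exact matrices are therefore strictly diagonally dominant after scaling. Their diagonal signs are $(-,-,+,+)$ for $s=0$ and $(+,-,+,+)$ for $s=1$. Hence $\det R_0>0>\det R_1$. With (12),
$$\mathcal D(0,0)=-\tfrac\alpha6\det R_0\det G_0<0,\qquad \mathcal D(1,0)=\tfrac{2\alpha}3\det R_1\det G_1>0 .\qquad∎$$

*Proof of Lemma 1(a).* Fix $\alpha\ge4$. By Lemma 4 and continuity, there are $s_0,z_0>0$ such that
$$\mathcal D(s_0,z)<0<\mathcal D(1-s_0,z)\qquad\text{for }|z|\le z_0 .$$
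For each such $z$, the reduced system has a non-zero null vector at some $s\in[s_0,1-s_0]$. Normalise its nodal values on $K_0$. Extend it by the interior solution of Section 3.2, and then by antiperiodicity. The resulting pair decays exponentially, uniformly in $z$, and satisfies all the equations by Section 3.1. ∎

## 4. Conclusion

On uniform Cartesian grids, the regular-gradient $\mathbb Q_2/\mathbb Q_1$ shifted boundary discretisation (1) is not uniformly stable around any $C^2$ obstacle, for any fixed $\alpha>4/5$. A larger penalty does not help, since the staircase has a singular offset for every $\alpha\ge4$. Refinement produces more places where the boundary passes through that offset, and longer stretches on which it stays close to it. For $\alpha\ge4$, uniform invertibility of the velocity block and mesh-independent worst-case convergence of GMRES preconditioned by $\mathcal P$ cannot both hold.

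These are statements about arbitrary right-hand sides. They do not exclude small errors or moderate iteration counts for particular smooth data, which may excite the modes only weakly. We have not treated the symmetric gradient, other element pairs, inexact face quadrature or pressure stabilisation. The localisation argument does not depend on those choices, so a decaying half-space mode for any of these variants would rule out its uniform stability in the same way.
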